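\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\rmp}{RM$^+$}
\newcommand{\prm}{PRM$^+$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\IReg}{\mathrm{IReg}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Stabilized Regret Matching$^+$: Tight Rates and\\ Constant Regret in General-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farina, Grand-Cl\'ement, Kroer, Lee and Luo stabilized predictive Regret Matching$^+$ (\prm) in two ways, called Stable and Smooth \prm, and obtained $O(T^{1/4})$ individual regret in normal-form games. We improve this bound in finite games while changing nothing in the algorithms except the step size. Smooth \prm{} has $O(T^{1/5})$ individual regret for any number of players. With three or more players this rate is optimal: we give a matching lower bound for every step size in $(0,1]$. In two-player general-sum games the rate improves to $O(T^{1/14})$. If the two-player game has finitely many Nash equilibria, as almost all do, then both algorithms have $O(1)$ individual regret with a constant step size. All of our upper bounds hold on every interval of rounds.
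\end{abstract}

\section{Introduction}

No-regret learners that play a game against each other approach its coarse correlated equilibria, at a speed set by the largest individual regret. In large games the learner of choice is Regret Matching$^+$ (\rmp)~\cite{hm,tammelin} or its predictive version \prm~\cite{fks}, usually run inside counterfactual regret minimization~\cite{cfr}. Farina et al.~\cite{source} showed that these algorithms can be unstable when their regret vector is near the origin. They proposed restarting (\emph{Stable \prm}) and removing a neighborhood of the origin (\emph{Smooth \prm}). Their Theorem~4.1 gives $O(T^{1/4})$ individual regret for the first, and they note that the second obeys a similar bound.

For other learning rules, the $T^{1/4}$ rate of Syrgkanis et al.~\cite{syrgkanis} was lowered to $T^{1/6}$ with two players~\cite{chenpeng}, then to a polylogarithm~\cite{dfg}, and recently to a constant~\cite{liu,abbadi,ha}. The best constant is $O(\sqrt n\log d)$ for $n$ players with $d$ actions each~\cite{morm,haluo}. These analyses use strategies that depend smoothly on cumulative payoffs, and do not cover the thresholding that defines \rmp. Later work on \rmp{} itself treats zero-sum games, games with a Minty condition, and potential games~\cite{cai,zas,sullins,potential}. To our knowledge, $T^{1/4}$ is still the best published rate for an \rmp-based algorithm in unrestricted general-sum games, even with two players. Our \textbf{main contributions} are the following.

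1. We show that Smooth \prm{} has $O(T^{1/5})$ individual regret in every finite game (Theorem~\ref{th:upper}). Although the algorithm predicts with the last regret vector only, its regret is controlled by \emph{second} differences of these vectors.

2. We show that this analysis is tight in both the horizon and the step size, already with three players (Theorem~\ref{th:lower}). The worst-case rate of Smooth \prm{} is therefore $\Theta(T^{1/5})$.

3. We show that two-player general-sum games are much easier. If the game has finitely many Nash equilibria, both algorithms have $O(1)$ individual regret with a constant step size (Theorem~\ref{th:constant}). Uniformly over all two-player games, the rates are $O(T^{1/14})$ for Smooth \prm{} and $O(T^{1/6})$ for Stable \prm{} (Theorem~\ref{th:bimatrix}).

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Bound in~\cite{source} & $n\ge3$ & $n=2$ & $n=2$, finitely many equilibria\\
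\midrule
Smooth \prm & $O(T^{1/4})$ & $\Theta(T^{1/5})$ & $O(T^{1/14})$ & $O(1)$\\
Stable \prm & $O(T^{1/4})$ & not improved & $O(T^{1/6})$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

We do not improve the bounds of~\cite{morm,haluo}, which concern regret measured from the first round. Our upper bounds hold on every interval, and so also against comparators that switch $K$ times. For that benchmark, the best published bound we know for any dynamics in general-sum games grows as $T^{1/4}$ for fixed $K$~\cite{timevarying}. We obtain $O(KT^{1/5})$ in all games and $O(K)$ in almost all two-player games.

\section{Preliminaries}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $y[b]$ for a coordinate of $y$, and $[y]^+$ for the positive part. For a sequence $(y^t)$, let $\D y^t=y^t-y^{t-1}$ and $\D^2y^t=\D y^t-\D y^{t-1}$.

\textbf{Normal-Form Games.} There are $n\ge2$ players, each with at most $d$ actions, and payoffs lie in $[-1,1]$. (In~\cite{source}, $d$ is the total number of actions.) In round $t$, player $i$ picks a mixed strategy $x_i^t$ and observes the vector $u_i^t$ of expected payoffs of its actions. Its instantaneous regret is $r_i^t=u_i^t-\ip{x_i^t,u_i^t}\one$. Its individual regret and interval regret are
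\[
\Reg_i^T=\max_b\sum_{t=1}^Tr_i^t[b],\qquad
\IReg_i^T=\max_{1\le s\le t\le T}\ \max_b\sum_{\tau=s}^tr_i^\tau[b]\ \ge\ \Reg_i^T .
\]
When discussing one player we drop the index $i$. Given a step size $\eta$, we put $a^t=\eta r^t$ and $a^0=0$.

\textbf{Smooth Predictive \rmp.} Let $\Pi$ be the Euclidean projection onto $Z=\{y\ge0:\|y\|_1\ge1\}$. From any $w^0$ in the simplex, Algorithm~2 of~\cite{source} runs
\[
z^t=\Pi(w^{t-1}+a^{t-1}),\qquad x^t=z^t/\|z^t\|_1,\qquad w^t=\Pi(w^{t-1}+a^t).
\]
The optimality conditions of the projection give
\begin{equation}\label{eq:proj}
\Pi(y)=[y+\mu\one]^+\ \text{ for some }\mu\ge0,\qquad \mu>0\text{ only if }\|\Pi(y)\|_1=1 .
\end{equation}

\textbf{Stable Predictive \rmp.} Algorithm~1 of~\cite{source} starts at $w^0=\one$ and runs
\[
z^t=[w^{t-1}+a^{t-1}]^+,\qquad x^t=z^t/\|z^t\|_1,\qquad \tilde w^t=[w^{t-1}+a^t]^+ .
\]
If $\tilde w^t\le\one$ it \emph{restarts}: it sets $w^t=\one$ and skips the next prediction, so that $z^{t+1}=\one$. Otherwise $w^t=\tilde w^t$.

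\textbf{The Norm of the Regret Vector.} For Smooth \prm{} let $\tilde w^t=w^t$. For both algorithms define $v^t$ and $g^t\ge0$ by
\[
v^t=\tilde w^t-w^{t-1},\qquad (g^t)^2=\|z^t-w^{t-1}\|^2+\|\tilde w^t-z^t\|^2 .
\]
Part (i) of the next lemma is the tracking property of \rmp~\cite{tammelin15}. Part (ii) is the usual optimistic inequality~\cite{rs,fks} with the origin as comparator.

\begin{lemma}\label{lem:basic}
For both algorithms:
\begin{enumerate}
\item[(i)] $\IReg^T\le\max_{t\le T}\|w^t\|/\eta$.
\item[(ii)] If there is no restart in round $t-1$, then $\|\tilde w^t-z^t\|\le\|\D a^t\|$. If moreover $\tilde w^t=[w^{t-1}+a^t]^+$, then
\begin{equation}\label{eq:energy}
\|\tilde w^t\|^2\le\|w^{t-1}\|^2-(g^t)^2+2\ip{\D a^t,\tilde w^t-z^t}.
\end{equation}
\end{enumerate}
\end{lemma}

All proofs are in the appendix.

\section{A Second-Order Analysis of Smooth Predictive \rmp}

In self-play, $\|\D a^t\|$ is at most of order $\eta^2$. If we discard $-(g^t)^2$ in~\eqref{eq:energy}, then $\|w^t\|^2$ may grow by $\eta^4$ per round, which leads to the rate $T^{1/4}$. We keep the negative term and use it against the \emph{same} player's prediction errors. Suppose that one coordinate of $a^t$ changes at a nearly constant rate, and that this causes an error in $z^t$. Then in some nearby round the player moves that coordinate by much more than the error. Only changes in the rate remain to be paid for.

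\begin{lemma}\label{lem:second}
Let $I=\{s+1,\dots,t\}$ with $s\ge1$, and suppose that $z^\tau=[w^{\tau-1}+a^{\tau-1}]^+$ and $w^\tau=[w^{\tau-1}+a^\tau]^+$ for all $\tau\in I$. Then, against any payoff sequence,
\[
\|w^t\|^2+\frac12\sum_{\tau\in I}(g^\tau)^2\le\|w^s\|^2+O\Big(\eta^2d+\sum_{\tau\in I}\|\D^2a^\tau\|^2\Big).
\]
\end{lemma}

Higher differences were introduced to this subject by Daskalakis et al.~\cite{dfg}, and Ha and Luo~\cite{haluo} use second differences. Both rely on the smoothness of exponential weights. Here the iterates have corners wherever a coordinate reaches zero. The next lemma shows that a corner uses up speed, which can be regained only slowly.

\begin{lemma}\label{lem:accel}
Against any payoff sequence, Smooth \prm{} satisfies, for $t\ge1$,
\[
\|v^{t+1}\|^2-\|v^t\|^2+\|\D v^{t+1}\|^2\le2\ip{\D a^{t+1},v^{t+1}}.
\]
\end{lemma}

\begin{theorem}\label{th:upper}
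Let all players run Smooth \prm{} with $\eta\le1/(4nd)$. Then $\|w_i^t\|^2=O(1+\eta^5n^3d^4T)$ for all $i$ and $t\le T$, and hence
\[
\IReg_i^T=O\big(1/\eta+\eta^{3/2}n^{3/2}d^2\sqrt T\big).
\]
With $\eta=\min\{1/(4nd),(n^3d^4T)^{-1/5}\}$, this is $O\big(nd+(n^3d^4T)^{1/5}\big)$. The hidden constants are absolute.
\end{theorem}

The bound of~\cite{source} also covers concave utilities with Lipschitz gradients. Our argument needs one more derivative, which finite games always have.

\section{A Matching Lower Bound}\label{sec:lower}

Lemma~\ref{lem:accel} allows one corner of size $\eta$ every $1/\eta$ rounds. We show that such corners can recur forever, and that another player can lose at each of them.

\begin{theorem}\label{th:lower}
There are absolute constants $c,T_0>0$ with the following property. For every $\eta\in(0,1]$ and $T\ge T_0$, there is a three-player game with at most five actions per player, and pure initial strategies, such that under Smooth \prm{}
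\[
\max_i\Reg_i^T\ge c\min\big\{T,\ 1/\eta+\eta^{3/2}\sqrt T\big\}\ge c\,T^{1/5}.
\]
\end{theorem}

The interesting case is $\eta\ge T^{-1/5}$. Let $\epsilon$ and $\lambda$ be small constants. Players 1 and 2 own the odd and the even elements of $\mathbb Z_6$, respectively. If $\pi_j$ denotes the probability of action $j$, then $j$ pays
\begin{equation}\label{eq:clock}
U_j=\pi_{j-1}+(1-\epsilon)\pi_{j+1}.
\end{equation}
Player 2 has two further actions $b_1,b_2$. With $b_0=0$ and $b_3=2$, action $b_k$ counts in the payoffs of players 1 and 2 as the mixture of $0$ and $2$ with weights $1-k/3$ and $k/3$. Player 3 affects nobody. Its safe action pays $0$, and its risky actions $k=1,2$ pay
\begin{equation}\label{eq:observer}
\delta_k=k\lambda\eta^2x_2[b_1]-\chi(x_2),\qquad \chi(y)=\tfrac12\big(y[b_1]+y[b_3]\big)-y[b_2].
\end{equation}

Players 1 and 2 chase each other around $\mathbb Z_6$. While player 2 moves from $0$ to $2$, the quantity $\chi(x_2)$ stays at zero until the weight of $b_1$ vanishes, and then rises abruptly. Player 3 is drawn to the risky actions beforehand and withdraws too late. This game does not depend on $T$. Thus, at the constant step size for which~\cite{source} proves $O(1)$ social regret, one player can have regret $\Omega(\sqrt T)$ in a fixed game.

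\section{Two-Player General-Sum Games}

The lower bound uses two players who keep moving regardless of the third. In a bimatrix game, with $u_1=Ax_2$ and $u_2=B^\top x_1$, this cannot happen. A player with a large regret vector moves slowly, so its opponent faces an almost constant objective and soon slows down too. Chen and Peng~\cite{chenpeng} used such a dependence between two players for optimistic Hedge. For \rmp{} it takes the following form.

\begin{lemma}\label{lem:ascent}
There are $\eta_0,c,C>0$, depending only on $d$, such that for $\eta\le\eta_0$, for either algorithm, any payoff sequence and any interval $I\subseteq\{2,3,\dots\}$,
\[
\sum_{t\in I}\eta\ip{u^{t-1},\D x^t}\ \ge\ c\sum_{t\in I}\Big(\frac{(g^t)^2}{\|w^{t-1}\|_1}+\|\D x^t\|^2\Big)-C .
\]
\end{lemma}

\textbf{Constant Regret.} We combine Lemma~\ref{lem:ascent} with an error bound for the set of Nash equilibria. The argument does not require the play to converge.

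\begin{theorem}\label{th:constant}
There is $\eta_0>0$, depending only on $d$, with the following property. In a bimatrix game with finitely many Nash equilibria, let both players run Smooth \prm, or both run Stable \prm, with $\eta\le\eta_0$. Then $\IReg_i^T\le C(A,B,\eta)$ for both players and all $T$.
\end{theorem}

Nondegenerate bimatrix games have finitely many equilibria~\cite{lh}, so the theorem applies to Lebesgue-almost every pair $(A,B)$.

\textbf{Bounds Uniform in the Game.} The constant above depends on the payoffs. For a uniform bound, we show that the corners of one player are paid for by the movement of the other.

\begin{lemma}\label{lem:corners}
Let a player run Smooth \prm{} with $\eta\le\eta_0(d)$ against any payoff sequence. Suppose $\|w^t\|\le5\sqrt d$ on an interval $I\subseteq\{3,4,\dots\}$. With $U=\sum_{t\in I}\|\D u^t\|^2$ and $P=\sum_{t\in I}\|v^t\|^2$,
\[
\sum_{t\in I}\|\D^2x^t\|^2\le C(d)\big(1+\eta^2U+\eta\sqrt{UP}\big).
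\]
\end{lemma}

\begin{theorem}\label{th:bimatrix}
There are $c,C>0$, depending only on $d$, such that in every bimatrix game and for both players:
\begin{enumerate}
\item[(i)] Smooth \prm{} with $\eta=cT^{-1/14}$ gives $\IReg_i^T\le CT^{1/14}$;
\item[(ii)] Stable \prm{} with $\eta=cT^{-1/6}$ gives $\IReg_i^T\le CT^{1/6}$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The worst-case individual regret of Smooth \prm{} is $\Theta(T^{1/5})$ with three or more players. With two players it is $O(T^{1/14})$, and in almost every game it is bounded. We do not know whether the exponent $1/14$ is optimal, whether Theorem~\ref{th:constant} holds in degenerate games, or whether $T^{1/4}$ is tight for Stable \prm{} with three players.

\appendix

\section{Proof of Lemma~\ref{lem:basic} and Basic Estimates}

We use two facts throughout. First, $\ip{a^t,z^t}=0$. Second, if $y'$ is the projection of $y$ onto a convex set containing $y''$, then $\ip{y-y',y''-y'}\le0$. We call this the \emph{projection inequality}.

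\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By~\eqref{eq:proj} and the restart rule, $w^t\ge w^{t-1}+a^t$. Summing over an interval and using $w^{s-1}\ge0$ gives (i).

The first claim of (ii) holds because projections are nonexpansive. For the second, write $w,z,w'$ for $w^{t-1},z^t,\tilde w^t$. Since $w'=[w+a^t]^+$, we have $\ip{w',w'-w}=\ip{a^t,w'}=\ip{a^t,w'-z}$. The projection inequality at $z$ gives $\ip{a^{t-1},w'-z}\le\ip{z-w,w'-z}$. Hence
\[
\ip{w',w'-w}\le\ip{\D a^t,w'-z}+\ip{z-w,w'-z}.
\]
Expanding the first and last inner products into squared norms yields~\eqref{eq:energy}.
\end{proof}

Apply the product rule for differences to $z^t=\|z^t\|_1x^t$. This gives
\begin{equation}\label{eq:dx}
\|\D x^t\|_1\le\frac{2\|\D z^t\|_1}{\|z^t\|_1},\qquad
\|\D^2x^t\|_1\le2\|\D^2z^t\|_1+4\|\D z^t\|_1\|\D z^{t-1}\|_1,
\end{equation}
where the second bound is for Smooth \prm{} and uses $\|z^\tau\|_1\ge1$. Each coordinate of $r_i$ is a multilinear function of the strategy profile with coefficients in $[-2,2]$. With $\ell^t=\sum_j\|\D x_j^t\|_1$, Taylor's formula at $x^{t-1}$ gives
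\begin{equation}\label{eq:dr}
\|\D r_i^t\|_\infty\le2\ell^t,\qquad
\|\D^2r_i^t\|_\infty\le2\sum_j\|\D^2x_j^t\|_1+(\ell^t)^2+(\ell^{t-1})^2 .
\end{equation}
We always have $\|v^t\|\le\|a^t\|\le2\eta\sqrt d$. If all players run Smooth \prm, it follows that for $t\ge2$
\begin{equation}\label{eq:first}
\|\D z^t\|\le6\eta\sqrt d,\qquad \ell^t\le12\eta nd,\qquad \|\D a^t\|\le24\eta^2nd^{3/2}.
\end{equation}

\section{Proof of Theorem~\ref{th:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Fix a coordinate, and write $a_\tau,w_\tau,z_\tau$ for its values. Put
\[
c_\tau=\D a_\tau\,(w_\tau-z_\tau),\qquad h_\tau=(z_\tau-w_{\tau-1})^2=\max\{a_{\tau-1},-w_{\tau-1}\}^2 .
\]
Consider a round $\tau$ with $[\tau-16,\tau+17]\subseteq I$. Let $\sigma=\D a_\tau$ and $K_\tau=\sum_{j=\tau-15}^{\tau+16}|\D^2a_j|$. We claim that
\begin{equation}\label{eq:local}
c_\tau\le\tfrac1{16}\big(h_{\tau-16}+h_\tau+h_{\tau+17}\big)+4K_\tau^2 .
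\end{equation}
Since $c_\tau\le\sigma^2$, we may assume $c_\tau>0$ and $K_\tau<|\sigma|/2$. Then for $|j-\tau|\le16$ the increment $\D a_j$ has the sign of $\sigma$ and size at least $|\sigma|/2$. It suffices to show that one of the three values of $h$ is at least $16\sigma^2$.

Suppose $\sigma>0$, so that $w_\tau>z_\tau\ge0$. If $a_\tau\ge-4\sigma$, then $a_{\tau+16}\ge4\sigma$ and $h_{\tau+17}\ge16\sigma^2$. Otherwise $a_{\tau-1}<a_\tau<-4\sigma$ and $w_{\tau-1}>-a_\tau>4\sigma$, so $h_\tau\ge16\sigma^2$.

Suppose $\sigma<0$, so that $z_\tau>0$ and $h_\tau=a_{\tau-1}^2$. If $a_{\tau-1}\le-4|\sigma|$, we are done. Otherwise $a_{\tau-17}\ge a_{\tau-1}+8|\sigma|\ge4|\sigma|$, so $h_{\tau-16}\ge16\sigma^2$. This proves~\eqref{eq:local}.

At most $33$ rounds of $I$ were excluded, and in each $\ip{\D a^\tau,w^\tau-z^\tau}\le16\eta^2d$. Summing~\eqref{eq:local} over rounds and coordinates, and applying Cauchy--Schwarz to $K_\tau$, we obtain
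\[
2\sum_{\tau\in I}\ip{\D a^\tau,w^\tau-z^\tau}\le\frac38\sum_{\tau\in I}(g^\tau)^2+O\Big(\eta^2d+\sum_{\tau\in I}\|\D^2a^\tau\|^2\Big).
\]
Now sum~\eqref{eq:energy} over $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accel}]
Projections satisfy $\|\Pi(y)-\Pi(y')\|^2\le\ip{y-y',\Pi(y)-\Pi(y')}$. With $y=w^t+a^{t+1}$ and $y'=w^{t-1}+a^t$, this reads $\|v^{t+1}\|^2\le\ip{v^t+\D a^{t+1},v^{t+1}}$. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
All sums run over $4\le\tau\le T$. By Lemma~\ref{lem:accel} and~\eqref{eq:first}, every player has
\[
\sum\|\D v^\tau\|^2=O(\eta^2d+\eta^3nd^2T).
\]
We have $\D^2z^\tau=\D v^\tau+\D^2(z-w)^\tau$ and $\|z^\tau-w^\tau\|\le\|\D a^\tau\|$. Since $\eta nd\le1$, the same bound holds for $\sum\|\D^2z^\tau\|^2$. Then~\eqref{eq:dx} gives $\sum\|\D^2x_j^\tau\|_1^2=O(\eta^2d^2+\eta^3nd^3T)$ for each $j$, and~\eqref{eq:dr} gives
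\[
\sum\|\D^2a_i^\tau\|^2\le\eta^2d\cdot O\big(\eta^2n^2d^2+\eta^3n^3d^3T+(\eta nd)^4T\big)=O(1+\eta^5n^3d^4T).
\]
Suppose $\|w_i^t\|>2$, and let $s<t$ be the last round with $\|w_i^s\|\le2$. Since $\|a_i^\tau\|\le1/4$, we have $s\ge4$, and $\|w_i^\tau\|,\|z_i^\tau\|>1$ for $s<\tau\le t$. By~\eqref{eq:proj}, both projections in these rounds are positive parts. Lemma~\ref{lem:second} therefore gives $\|w_i^t\|^2=O(1+\eta^5n^3d^4T)$. Lemma~\ref{lem:basic}(i) gives the regret bound.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}

\subsection{Three facts about one update}

\emph{Step $t$} is the map $y\mapsto\Pi(y+a^t)$ on $Z$. It sends $w^{t-1}$ to $w^t$, and $w^t$ to $z^{t+1}$. A player \emph{rests at $b$} in round $t$ if $w^{t-1}$ and $z^t$ are supported on the action $b$. The \emph{lead} of $b$ in $y$ is $y[b]-\max_{b'\ne b}y[b']$.

\begin{enumerate}
\item[(F1)] Let $b$ beat every other action by at least $\gamma\ge0$ in round $t$. Then step $t$ does not lower coordinate $b$. It either returns a vector supported on $b$, or raises the lead of $b$ by at least $\eta\gamma$. If $w^t$ is supported on $b$, the player rests at $b$ in round $t+1$. In particular, this happens if it rests there in round $t$.
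\item[(F2)] Let $y$ and $x^t$ be supported on a set $E$, and let no action outside $E$ pay more than the worst action in $E$. Then step $t$ keeps $y$ supported on $E$, and moves it by at most the norm of $a^t$ restricted to $E$.
\item[(F3)] In the situation of (F2), let $|E|\le3$ and $x^t[b]\ge1/2$. Let all other actions in $E$ pay exactly $\gamma\ge0$ less than $b$. Then each of their coordinates falls by at least $\eta\gamma/3$ or becomes zero.
\end{enumerate}

For (F1), use~\eqref{eq:proj} and $a^t[b]\ge0$, and note that $w^t[b']=0$ forces $a^t[b']\le0$. In (F2), the claim on the support is clear if $\mu=0$. If $\mu>0$ and an outside coordinate became positive, all coordinates in $E$ would rise. The $\ell_1$ norm would then exceed $1$, contrary to~\eqref{eq:proj}. The bound on the movement is the projection inequality. In (F3), let $\kappa$ be the common change of those coordinates before taking positive parts. If $\mu=0$, then $\kappa=-\eta\gamma x^t[b]$. If $\mu>0$, the $\ell_1$ norm does not rise, so $|E|\kappa+\eta\gamma\le0$.

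\subsection{Players 1 and 2}

We use the game of Section~\ref{sec:lower}. Player 1 starts at action $1$, player 2 at action $0$, and player 3 at its safe action. We take $\epsilon$ to be a small absolute constant, then $\lambda$ small in terms of $\epsilon$, then $\eta\le\eta_0$ small in terms of both. Actions are indexed modulo $6$. Let $E_j=\{j-2,j\}$, with $b_1,b_2$ added when $j\equiv2$. In \emph{stage $j$} the owner of $j$ is the \emph{mover}, and the owner of $j-1$ is the \emph{opponent}.

\begin{lemma}\label{lem:stages}
There are an absolute constant $C_1$, independent of $\epsilon$, and rounds $1=t_2<t_3<\cdots$ with $t_{j+1}-t_j\le L/\eta$, where $L=C_1+13/\epsilon$, such that:
\begin{enumerate}
\item[(a)] In round $t_j$ the mover rests at $j-2$, and $\pi_{j-1}>1/(1+\epsilon)$.
\item[(b)] For $t_j\le t\le t_{j+1}$, the vectors $w^{t-1},z^t$ are supported on $E_j$ for the mover and on $E_{j-1}$ for the opponent. The mover's worst action is $j+2$.
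\item[(c)] The opponent rests at $j-1$ from some round not later than $t_j+C_1/\eta$ through round $t_{j+1}$. Before it rests, $\pi_{j-1}\ge1/2$, $U_{j-1}-U_{j-3}\ge\epsilon$, and its worst action is $j+1$.
\item[(d)] Both players always have $\|w^t\|\le1+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $O(\cdot)$ is uniform in $\epsilon$, and $O_\epsilon(\cdot)$ is not. By Lemma~\ref{lem:basic} and~\eqref{eq:proj},
\begin{equation}\label{eq:norm}
\|w^t\|^2\le\max\big\{1,\ \|w^{t-1}\|^2-\tfrac12\|v^t\|^2+2\|\D a^t\|^2\big\}.
\end{equation}
By~\eqref{eq:first} and $\|\D a^1\|=O(\eta)$, the terms $\|\D a^t\|^2$ sum to $O_\epsilon(\eta^2)$ over any $3L/\eta$ consecutive rounds.

We argue by induction on $j$, with the extra hypothesis that each mover begins its stage with $\|w\|^2\le1+\eta$. By~\eqref{eq:norm}, that player then satisfies (d) for the next $3L/\eta$ rounds. So (d) holds for both players during the first $L/\eta$ rounds of stage $j$. While the supports are as in (b), the payoffs are
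\begin{align*}
U_j&=\pi_{j-1},&U_{j-2}&=1-\epsilon\pi_{j-1},&U_{j+2}&=(1-\epsilon)(1-\pi_{j-1}),\\
U_{j+1}&=\pi_j,&U_{j-1}&=1-\epsilon\pi_j,&U_{j-3}&=(1-\epsilon)(1-\pi_j).
\end{align*}

By (a), the opponent puts probability at most $3\epsilon$ outside $j-1$ in round $t_j$. Hence the lead of $j-1$ in its vector $w^{t_j-1}$ is $1-O(\epsilon)$. As long as $\pi_j\le1/4$, action $j-1$ beats all others by at least $\epsilon/3$, and $j+1$ is the worst. By (F1), (F2) and (d), the opponent stays on $E_{j-1}$, keeps $\pi_{j-1}\ge1-O(\epsilon)$, and comes to rest within $C_1/\eta$ rounds. In the meantime $|U_j-U_{j-2}|=O(\epsilon)$ and $j+2$ is the mover's worst action. By (F2), the mover stays on $E_j$ and moves by $O(\epsilon\eta)$ per round. Thus $\pi_j=O(\epsilon)\le1/4$ holds throughout this period.

Let $t_{j+1}$ be the first later round with $\pi_j>1/(1+\epsilon)$. Before that round $j-1$ is a best response, so the opponent rests through round $t_{j+1}$. While it rests, $j$ beats the mover's other actions by at least $\epsilon/3$. The lead of $j$ lies in $[-2,2]$, so (F1) gives $t_{j+1}-t_j\le L/\eta$. This proves (b) and (c), and (a) for stage $j+1$.

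It remains to check the extra hypothesis for the next mover. For $j=2$ it has not yet moved. For $j>2$, since round $t_{j-1}$ its vector has traveled from one coordinate axis to another within $2L/\eta$ rounds. Hence $\sum\|v^t\|^2\ge\eta/(2L)$ over these rounds. If the second term in~\eqref{eq:norm} is the maximum in all of them, the norm has decreased. Otherwise its final square is at most $1+O_\epsilon(\eta^2)$.
\end{proof}

From now on, constants may depend on $\epsilon$. A \emph{cycle} is an interval $[t_j,t_{j+6})$ with $j\equiv2$. Put $\beta^t=x_2^t[b_1]$ and $\chi^t=\chi(x_2^t)$.

\begin{lemma}\label{lem:kink}
We have $\chi^t\ge0$ for all $t$. Each cycle contains rounds $t^*,t^*+1$ such that:
\begin{enumerate}
\item[(a)] in the rounds of the cycle before $t^*$, $\chi^t=0$, and the sum of $\beta^t$ is $\Theta(1/\eta)$;
\item[(b)] $\chi^{t^*+1}\ge\epsilon\eta/20$;
\item[(c)] $\beta^t=0$ from round $t^*$ to the end of the cycle.
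\end{enumerate}
\end{lemma}

\begin{proof}
The payoffs of $b_0,\dots,b_3$ always form an arithmetic progression, so $\chi(a_2^t)=\chi(\one)=0$. Taking positive parts preserves the inequality $\chi\ge0$, by convexity. By~\eqref{eq:proj} and induction, $\chi^t\ge0$.

Fix a stage $j\equiv2$. There $U_2-U_0=\psi(x_1^t)$, where $\psi(y)=\epsilon y[1]-y[5]$. We claim that this is positive throughout the stage. For $j=2$ it equals $\epsilon$. Otherwise $\psi(z_1^{t_j})>0$ by Lemma~\ref{lem:stages}(a), so $\psi(w_1^{t_j})\ge-O(\eta^2)$. By (F1) and (F3), no step of player 1 in this stage lowers $\psi$. Each step either raises $\psi$ by at least $\epsilon\eta/3$ or sets coordinate $5$ to zero. The claim follows.

We now follow player 2, on the coordinates $b_0,\dots,b_3$. We have
\[
a^t[b_k]=\alpha^t(k-m^t),\qquad \alpha^t=\eta(U_2-U_0)/3\in(0,\epsilon\eta/3],\qquad m^t=\sum_kk\,x^t[b_k].
\]
The stage starts from $(\nu,0,0,0)$ with $1\le\nu\le1+\eta$. Define
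\[
y(Y,S)=(\nu-S,\ Y-S,\ 2Y-S,\ 3Y-S).
\]
This vector has $\chi=0$, and it lies in $Z$ if $0\le S\le Y\le1$. Let $Y^{t_j}=S^{t_j}=0$, and for $t>t_j$ let
\[
Y^t=\sum_{\tau=t_j}^{t-1}\alpha^\tau+\alpha^{t-1},\qquad S^t=\sum_{\tau=t_j}^{t-1}\alpha^\tau m^\tau+\alpha^{t-1}m^{t-1}.
\]
Let $t^*$ be the first round with $S^t>Y^t$ or $Y^t>2/5$. Then $z^t=y(Y^t,S^t)$ for $t_j\le t<t^*$, by induction. Indeed, for $t>t_j$ the vector $w^{t-2}+a^{t-1}$ is the midpoint of $w^{t-2}$ and $y(Y^t,S^t)$, so neither projection acts on these coordinates. In these rounds $\chi^t=0$ and $z^t[b_0]\ge3/5$. The latter bound shows that $t^*$ exists and that $t^*+1<t_{j+1}$.

If $t\le t^*$ and $Y^t\le1/56$, then all earlier rounds of the stage have $m^\tau\le14Y^\tau\le28Y^t\le1/2$. Hence $S^t\le Y^t/2$. It follows that $Y^{t^*}>1/56$. Also $\beta^t=\Omega(1)$ in the $\Omega(1/\eta)$ rounds with $Y^t\in[1/112,1/56]$. This proves (a).

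Next we locate $z^{t^*}$. Since $\ip{a^t,z^t}=0$, each unprojected update changes $\|w\|^2$ by $O(\eta^2)$. So $(Y,S)=(Y^{t^*},S^{t^*})$ satisfies $\|y(Y,S)\|^2=1+O(\eta)$. We also have $S\le Y+O(\eta)$ and $Y\le2/5+O(\eta)$. Therefore
\[
\|y(Y,S)\|^2\ge1-2Y+6Y^2-O(\eta),
\]
with equality up to $O(\eta)$ if $S>Y$. This rules out $Y>2/5$. Thus $S>Y$, and $Y>1/56$ forces $Y=1/3+O(\eta)$.

In the rounds adjacent to $t^*$, the iterates are therefore $(2,0,1,2)/3+O(\eta)$, and $m^t=8/5+O(\eta)$. Reaching this point takes at least $1/(2\epsilon\eta)>C_1/\eta+1$ rounds, so player 1 is at rest and $\alpha^t=\epsilon\eta/3$. Hence
\[
a^t[b_1]=-\epsilon\eta/5+O(\eta^2)\qquad\text{for }t=t^*-1,\,t^*,\,t^*+1 .
\]
Near this point $\mu=0$, and $b_1$ is the only one of the four coordinates that is thresholded. It follows that $z^{t^*}[b_1]=z^{t^*+1}[b_1]=w^{t^*+1}[b_1]=0$. On the other three coordinates, $z^{t^*+1}$ agrees with $y(Y^{t^*+1},S^{t^*+1})$. Consequently
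\[
2\chi(z^{t^*+1})=S^{t^*+1}-Y^{t^*+1}=(S-Y)-2a^{t^*}[b_1]+a^{t^*-1}[b_1]\ge\epsilon\eta/5-O(\eta^2).
\]
Dividing by $2\|z^{t^*+1}\|_1=10/3+O(\eta)$ proves (b).

From then until player 2 rests at $b_3$, its best action is $b_3$. By (F1), $z^t[b_3]\ge2/3-O(\eta)$, while $z^t[b_0]\le1+O(\eta)$. Hence $m^t\ge1$ and $a^t[b_1]\le0$. A step with $\mu>0$ cannot raise coordinate $b_1$ either. Indeed, $a^t[b_1]+\mu>0$ would give $\sum_k(a^t[b_k]+\mu)>0$ and an $\ell_1$ norm above $1$. In the rest of the cycle, Lemma~\ref{lem:stages} excludes $b_1$ from the support. This proves (c).
\end{proof}

\subsection{The regret of player 3}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
First let $T^{-1/5}\le\eta\le\eta_0$. Suppose that player 3 rests at its safe action, with weight $\rho\ge1$, in the first round of a cycle. Let $M=\lambda\eta^2\sum\beta^t$, summed over the cycle, and put $M_k=kM$ and $q=\chi^{t^*}$. By Lemma~\ref{lem:kink}, $M=\Theta(\lambda\eta)$. Fix $\lambda$ so that $M_2\le\epsilon\eta/60$ in every cycle. The regret against the safe action in round $t$ is
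\[
-\sum_{k=1,2}z^t[k]\,\delta_k^t\big/\|z^t\|_1 .
\]

Before $t^*$ we have $\delta_k^t=k\lambda\eta^2\beta^t\ge0$. By induction, the risky actions have probability $O(\eta^2)$, so
\[
(1-O(\eta^2))\delta_k^t\le r^t[k]\le\delta_k^t\qquad\text{and}\qquad\ip{\one,r^t}\ge0 .
\]
No projection acts, and $\rho\le\|z^t\|_1\le\rho+O(\eta^2)$ through round $t^*$. Moreover $z^t[k]\le\eta\big(\sum_{\tau<t}\delta_k^\tau+O(\eta^2)\big)$, with sums taken within the cycle. Therefore
\[
\sum_{t<t^*}z^t[k]\delta_k^t\le\eta\big(M_k^2/2+O(\eta^3)\big),\qquad
\eta\big(M_k-O(\eta^3)\big)\le w^{t^*-1}[k]\le\eta M_k .
\]

From $t^*$ on, both risky actions pay $-\chi^t\le0$. Since $\Pi(y)\ge y$,
\[
z^{t^*}[k]\ge\eta\big(M_k-O(\eta^3)\big),\qquad z^{t^*+1}[k]\ge\eta\big([M_k-2q]^+-O(\eta^3)\big).
\]
Step $t^*$ raises the $\ell_1$ norm by at most $O(\eta^3)$, so $\|z^{t^*+1}\|_1\le\rho+O(\eta^2)$. We have $\chi^{t^*+1}\ge3M_k$. By (F3), both risky coordinates of $w^{t^*+1}$ vanish. By (F1), the player then rests at the safe action through the first round of the next cycle. Its regret over the cycle is thus at least
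\begin{align*}
\frac\eta\rho\sum_{k=1,2}\Big(M_kq+M_k[M_k-2q]^+-\frac{M_k^2}2-O(\eta^3)\Big)
&=\frac\eta\rho\Big(\sum_{k=1,2}M_k\Big|q-\frac{M_k}2\Big|-O(\eta^3)\Big)\\
&\ge\frac\eta\rho\Big(\frac{M^2}2-O(\eta^3)\Big)=\Omega(\eta^3/\rho).
\end{align*}
An unfinished cycle contributes at least $-O(\eta^3)$. For $T\ge T_0$ there are $\Omega(\eta T)$ complete cycles. By Theorem~\ref{th:upper}, $\rho=O(\eta^{5/2}\sqrt T)$ in each. Hence $\Reg_3^T=\Omega(\eta^{3/2}\sqrt T)$, and in this range $\eta^{3/2}\sqrt T\ge1/\eta$.

If $\eta_0<\eta\le1$, take $T_0\ge\eta_0^{-5}$ and multiply the payoffs of the game for $\eta_0$ by $\eta_0/\eta$. The iterates are unchanged, and the regret is $\Omega(\sqrt T)$.

Finally let $\eta<T^{-1/5}$, so that $1/\eta\ge\eta^{3/2}\sqrt T$. Give a player two actions with constant payoffs $0$ and $1$, and start it at the first. Since $\|z^t-w^0\|=O(\eta t)$, its regret is $\Omega(\min\{T,1/\eta\})$.
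\end{proof}

\section{Proof of Theorem~\ref{th:constant}}\label{app:constant}

In the last two appendices, $\lesssim$ and $O(\cdot)$ hide factors depending only on $d$, and $\eta$ is small in terms of $d$. Shifting the index in a sum of bounded terms costs an additive $O(1)$, and we do so without comment. Put
\[
N^t=\|w^t\|_1\ge1,\qquad \theta^{t+1}=\eta\ip{u^t,\D x^{t+1}}=\ip{a^t,x^{t+1}}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:ascent}]
Let $p^t=\|z^t-w^{t-1}\|$, $q^t=\|\tilde w^t-z^t\|$, $J^t=\|w^t-\tilde w^t\|_1$ and $S=\sum_I(g^t)^2/N^{t-1}$. Let $\tilde z^{t+1}=\tilde w^t$ if there is a restart in round $t$, and $\tilde z^{t+1}=z^{t+1}$ otherwise. After a restart, $p^{t+1}=0$. In both cases the projection inequality gives
\begin{equation}\label{eq:twoproj}
\ip{a^t,\tilde z^{t+1}-\tilde w^t}\ge(p^{t+1})^2,\qquad
\ip{a^t,\tilde w^t-z^t}\ge\ip{v^t,\tilde w^t-z^t}\ge\tfrac12(q^t)^2-\tfrac12(p^t)^2 .
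\end{equation}
The strategy $x^{t+1}$ is within $O(J^t)$ of $\tilde z^{t+1}/\|\tilde z^{t+1}\|_1$. Hence
\[
\theta^{t+1}\ge\frac{(p^{t+1})^2+\frac12(q^t)^2-\frac12(p^t)^2}{\|\tilde z^{t+1}\|_1}-O(\eta J^t),\qquad
\|\D x^{t+1}\|\lesssim\frac{q^t+p^{t+1}}{\|\tilde z^{t+1}\|_1}+J^t .
\]
The denominator is $(1+O(\eta))N^{t-1}$. If $p^{t+1}\ne0$, it is also $(1+O(\eta))N^t$. Summing, and using $J^t\le d$, we get
\[
\sum_I\theta^t\ge\frac S3-O\Big(1+\eta\sum_IJ^t\Big),\qquad \sum_I\|\D x^t\|^2\lesssim1+S+\sum_IJ^t .
\]

It remains to show that $\sum_IJ^t\lesssim1+S$ for Stable \prm. There $\ip{\tilde w^k,v^k}=\ip{a^k,\tilde w^k-z^k}$, so~\eqref{eq:twoproj} gives
\[
\|w^{k-1}\|^2-\|\tilde w^k\|^2=\|v^k\|^2-2\ip{\tilde w^k,v^k}\le3(g^k)^2 .
\]
Let $t'<t$ be consecutive restarts in $I$. Let $t''\in[t',t)$ be the last round with $\|w^{t''}\|\ge\|\one\|$. Then $N^{k-1}=O(1)$ for $t''<k\le t$. Since $0\le\tilde w^t\le\one$,
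\[
J^t\le\|\one\|^2-\|\tilde w^t\|^2\le3\sum_{k=t''+1}^t(g^k)^2\lesssim\sum_{k=t'+1}^t\frac{(g^k)^2}{N^{k-1}} .
\]
These ranges of $k$ are disjoint, and the first restart in $I$ contributes at most $d$.
\end{proof}

\textbf{An interval on which the norm doubles.} The following setup is shared by Theorems~\ref{th:constant} and~\ref{th:bimatrix}. Fix $\rho\ge2\sqrt d$. Suppose that some $\|w_i^t\|$ exceeds $2\rho$, and let $t$ be the first such round. By symmetry take $i=1$. Let $s<t$ be the last round with $\|w_1^s\|\le\rho$, and let $I=\{s+1,\dots,t\}$. For small $\eta$ we have $s\ge3$.

In the rounds of $I$, player 1 neither restarts nor skips a prediction, and its projections are positive parts. Player 2 has $\|w_2^\tau\|\le2\rho+1$. With all sums over $I$, define
\[
G=\sum(g_1^\tau)^2,\quad \Gamma=1+G,\quad X=\sum\|\D x_1^\tau\|^2,\quad Y=\sum\|\D x_2^\tau\|^2,\quad S=\sum\frac{(g_2^\tau)^2}{N_2^{\tau-1}} .
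\]
By~\eqref{eq:dx}, $X\lesssim\Gamma/\rho^2$. By Lemma~\ref{lem:basic}(ii) and~\eqref{eq:dr}, $3\rho^2+G\le2\sum\|\D a_1^\tau\|^2\lesssim\eta^2(X+Y)$. The term $\eta^2X$ can be absorbed on the left, so
\begin{equation}\label{eq:escape}
\rho^2+G\lesssim\eta^2Y .
\end{equation}
With $\varphi^\tau=\ip{x_1^\tau,Bx_2^\tau}\in[-1,1]$, we also have the identity
\begin{equation}\label{eq:theta}
\theta_2^\tau=\eta\,\D\varphi^\tau-\eta\ip{\D x_1^\tau,Bx_2^\tau}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:constant}]
Let $\mathcal N$ be the set of Nash equilibria. The letter $\kappa$ denotes constants that may depend on $A,B,\eta$, but not on $\rho$ or $I$.

For $y=(y_1,y_2)$, let $\mathcal N(y)$ be the set of profiles in which $x_1$ is a best response to the payoff vector $Ax_2+y_1$, and $x_2$ to $B^\top x_1+y_2$. The graph of this map is a finite union of convex polyhedra, one for each pair of supports. Robinson's theorem~\cite{robinson} states that a map with such a graph is locally upper Lipschitz. That is, there is a $\kappa$ such that $\operatorname{dist}(x,\mathcal N(0))\le\kappa\|y\|$ for all sufficiently small $y$ and all $x\in\mathcal N(y)$. Since the simplices are bounded, this holds for all $y$ after increasing $\kappa$.

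Under both algorithms, $\tilde w_i^\tau=[w_i^{\tau-1}+a_i^\tau+\mu\one]^+$ for some $\mu$. So $a_i^\tau-v_i^\tau\le-\mu\one$, with equality on the support of $\tilde w_i^\tau$. Hence $\tilde w_i^\tau/\|\tilde w_i^\tau\|_1$ is a best response to $u_i^\tau-v_i^\tau/\eta$. This strategy is within $O(g_i^\tau)$ of $x_i^\tau$, and $\|v_i^\tau\|\le2g_i^\tau$. It follows that
\begin{equation}\label{eq:errorbound}
\operatorname{dist}(x^\tau,\mathcal N)\le\kappa(g_1^\tau+g_2^\tau).
\end{equation}

Distinct equilibria have distinct first components, since otherwise the segment between them would consist of equilibria. As $\mathcal N$ is finite, there is a smooth function $\Psi$ with $\nabla\Psi(x_1^*)=Bx_2^*$ for all $x^*\in\mathcal N$. For instance, take a sum of linear functions multiplied by disjointly supported bump functions. The map $x\mapsto\nabla\Psi(x_1)-Bx_2$ is Lipschitz on the simplices and vanishes on $\mathcal N$. By~\eqref{eq:theta}, Taylor's formula and~\eqref{eq:errorbound},
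\[
\theta_2^\tau\le\eta\,\D\big(\varphi-\Psi(x_1)\big)^\tau+\kappa\|\D x_1^\tau\|\big(g_1^\tau+g_2^\tau+\|\D x_1^\tau\|\big).
\]
Sum this over $I$. The first term telescopes. For the second, use Cauchy--Schwarz with $X\lesssim\Gamma/\rho^2$ and $\sum(g_2^\tau)^2\lesssim\rho S$. Lemma~\ref{lem:ascent} then gives
\[
S+Y\le\kappa\Big(1+\Gamma/\rho+\sqrt{S\,\Gamma/\rho}\Big),
\qquad\text{and so}\qquad Y\le\kappa(1+\Gamma/\rho).
\]
With~\eqref{eq:escape}, this yields $\rho^2+G\le\kappa\big(1+(1+G)/\rho\big)$. For $\rho\ge\kappa+2$ this is false, whatever the value of $G$. For such a $\rho$, no norm ever exceeds $2\rho$, and Lemma~\ref{lem:basic}(i) gives $\IReg_i^T\le2\rho/\eta$.
\end{proof}

\section{Proof of Theorem~\ref{th:bimatrix}}

\begin{proof}[Proof of Lemma~\ref{lem:corners}]
Put $e^t=\eta\|\D u^t\|$, $\varphi^t=\ip{x^t,u^t}$ and $E=1+\eta^2U+\eta\sqrt{UP}$. With sums over $I$, let
\[
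W=\sum\|\D v^t\|^2,\qquad H=\sum\|\D a^t\|^2,\qquad Q=\sum\|v^t\|^4 .
\]
By~\eqref{eq:dx} and $\|z^t-w^t\|\le\|\D a^t\|$, we have $\sum\|\D^2x^t\|^2\lesssim1+W+H+Q$. We show that $W,H,Q\lesssim E$. Note that $N^t=\Theta(1)$, that $\|v^t\|$ and $\|\D a^t\|$ are $O(\eta)$, and that
\begin{equation}\label{eq:da}
\eta\,\D\varphi^{t+1}=\theta^{t+1}+O(e^{t+1}),\qquad \D a^{t+1}=-\theta^{t+1}\one+O(e^{t+1}).
\end{equation}

\emph{Step 1: the size of $\theta$.} Let $y=z^{t+1}-w^t$ and $y'=w^t-z^t$, so that $\|z^{t+1}\|_1\theta^{t+1}=\ip{a^t,y+y'}$. Let
\[
\omega^t=\|\D v^{t+1}\|+\|\D a^{t+1}\|+\|\D a^t\| .
\]
Nonexpansiveness gives $\|y\|\le\|v^t\|$, $\|y-v^t\|\le\omega^t$ and $\|y'\|\le\|\D a^t\|$. The projection inequalities at $z^{t+1}$, $w^t$ and $z^t$ give
\[
\|y\|^2\le\ip{a^t,y}\le\ip{v^t,y},\qquad
\ip{v^t,y'}\le\ip{a^t,y'}\le\ip{v^t,y'}+\|\D a^t\|^2 .
\]
Since $N^{t+1}=\|z^{t+1}\|_1+O(\omega^t)$, it follows that
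\begin{equation}\label{eq:thetasize}
|\theta^{t+1}|\lesssim\|v^t\|^2+\|\D a^t\|^2,\qquad
N^{t+1}\theta^{t+1}=\|v^t\|^2+O\big(\|v^t\|\omega^t+(\omega^t)^2\big).
\end{equation}
The first estimate and~\eqref{eq:da} give $H\lesssim E+Q+\eta^2H$. Hence $H\lesssim E+Q$.

\emph{Step 2: a nearly monotone quantity.} Let $V^t=(N^t)^2\|v^t\|^2$. By Lemma~\ref{lem:accel}, \eqref{eq:da} and $\ip{\one,v^{t+1}}=\D N^{t+1}$,
\[
\D V^{t+1}\le-\|\D v^{t+1}\|^2+\D N^{t+1}\Big[(N^{t+1}+N^t)\|v^t\|^2-2(N^{t+1})^2\theta^{t+1}\Big]+O\big(e^{t+1}\|v^{t+1}\|\big).
\]
By~\eqref{eq:thetasize}, the bracket equals $-\D N^{t+1}\|v^t\|^2+O\big(\|v^t\|\omega^t+(\omega^t)^2\big)$. Its first term contributes a nonpositive amount. For the remainder, use $|\D N^{t+1}|\lesssim\|v^{t+1}\|\lesssim\eta$ and the AM--GM inequality. We obtain $\D V^{t+1}\le-\frac12\|\D v^{t+1}\|^2+R^t$, where
\[
0\le R^t\lesssim\|v^t\|^4+\|v^{t+1}\|^4+\|\D a^t\|^2+\|\D a^{t+1}\|^2+e^{t+1}\|v^{t+1}\| .
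\]
By Step 1, $\sum R^t\lesssim E+Q$. Summing over $I$ gives $W\lesssim E+Q$, and so $\sum(\omega^t)^2\lesssim E+Q$.

\emph{Step 3: the fourth powers.} By~\eqref{eq:thetasize} and AM--GM, there is $c=c(d)>0$ with
\[
V^t\theta^{t+1}\ge c\|v^t\|^4-O\big(\eta^2(\omega^t)^2\big).
\]
By~\eqref{eq:da}, $\sum V^t\theta^{t+1}=\eta\sum V^t\,\D\varphi^{t+1}+O(E)$. Since $0\le1-\varphi^{t+1}\le2$, summation by parts gives
\[
\sum V^t\,\D\varphi^{t+1}=O(1)+\sum(1-\varphi^{t+1})\,\D V^{t+1}\le O(1)+2\sum R^t .
\]
Together these yield $Q\lesssim E+\eta(E+Q)$. Thus $Q\lesssim E$, and then $W,H\lesssim E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bimatrix}]
Take $\rho=2\sqrt d$. By Lemma~\ref{lem:basic}(i), it suffices to show that no norm exceeds $2\rho$ by round $T$. Suppose otherwise, and use the setup of Appendix~\ref{app:constant}. Then $|I|\le T$ and $X\lesssim\Gamma$. By~\eqref{eq:theta}, Cauchy--Schwarz and Lemma~\ref{lem:ascent},
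\begin{equation}\label{eq:move}
S+Y\lesssim1+\eta\sqrt{T\Gamma}.
\end{equation}

For (ii), combine~\eqref{eq:escape} and~\eqref{eq:move} to get $\Gamma\lesssim\eta^2+\eta^3\sqrt{T\Gamma}$. Since $\Gamma\ge1$ and $\eta$ is small, $1\le\Gamma\lesssim\eta^6T=c^6$. This is false for small $c$.

For (i), recall that $r_1=Ax_2-\ip{x_1,Ax_2}\one$. The product rule gives
\[
\|\D^2r_1^\tau\|\lesssim\|\D^2x_2^\tau\|+\|\D x_1^\tau\|+\|\D x_1^{\tau-1}\| .
\]
Lemma~\ref{lem:second}, applied to player 1, therefore yields
\[
\Gamma\lesssim\eta^2\Big(1+X+\sum_I\|\D^2x_2^\tau\|^2\Big).
\]
Lemma~\ref{lem:corners} applies to player 2, with $U\lesssim X\lesssim\Gamma$ and $P\lesssim S$. Hence $\Gamma\lesssim\eta^2\Gamma+\eta^3\sqrt{\Gamma S}$, that is, $\Gamma\lesssim\eta^6S$. By~\eqref{eq:move}, $\Gamma\lesssim\eta^6+\eta^7\sqrt{T\Gamma}$. It follows that $1\le\Gamma\lesssim\eta^{14}T=c^{14}$, which is false for small $c$.
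\end{proof}

\end{document}
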